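# Sample Complexity of Learning Ordinal Generalized Linear Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample size $n$ needed to estimate a generalized linear causal network on $p$ ordinal variables with $r\ge3$ levels. The in-degrees and coefficients are bounded, and no minimum edge weight is assumed. We show that the constrained maximum likelihood estimator is uniformly consistent once $n/\log n$ exceeds a constant multiple of $p^{2r/(r-2)}$, and that this exponent cannot be lowered. For $n\le p^{2r/(r-2)-\delta}$, we construct networks of in-degree two in which a constant fraction of the edges have weights bounded away from zero, yet no procedure orients them asymptotically better than a coin toss.

The lower bound uses known, node-specific base distributions and a moment condition on the scores, which is vacuous for $r=3$ and can be met for every $r$. For three equally spaced levels, one common family suffices and the threshold is $p^{6+o(1)}$. The exponent comes from a stability inequality whose range of validity we show to be sharp for arbitrary scores.

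## 1 Introduction

A causal network describes variables $X_1,\dots,X_p$ by a directed acyclic graph (DAG) and one conditional distribution per node, so that
$$P(x)=\prod_{j=1}^pP(x_j\mid x_{\mathrm{PA}_j}),$$
where $\mathrm{PA}_j$ is the set of parents of $j$. Ye, Amini and Zhou (2022) take each factor to be a generalized linear model with canonical link, and call the result a *generalized linear DAG* (GLDAG). For fixed $p$ and an identifiable graph, their Theorem 2 shows, under regularity conditions, that the minimizer of a regularized likelihood score is $\sqrt n$-consistent. Binary and ordinal data are their main concern, and they leave diverging $p$ as an open problem.

In this work, we determine how far such a consistency result can be extended for ordinal data. A sparse GLDAG has $O(p)$ parameters, and its distribution can be learned from about $p\log p$ observations. With at least three levels, the distribution also determines the graph. One might therefore expect the strong edges to be recoverable from a sample of similar size.

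Existing high-dimensional guarantees rest on separation conditions. Park and Raskutti (2018) recover DAGs with quadratic variance functions when overdispersion is bounded away from zero. Gao, Tai and Aragam (2022) obtain a sample complexity logarithmic in $p$ for sparse equal-variance Gaussian DAGs with a fixed minimum edge weight. Closest to our setting, Deng, Lee and Aragam (2026) prove finite-sample bounds for penalized likelihood in GLDAGs, assuming a minimum signal and a likelihood gap between correct and incorrect orders. The lower bounds of Ghoshal and Honorio (2017) are logarithmic in $p$ at bounded in-degree. Daskalakis, Kandiros and Yao (2025) show that orienting Gaussian edges of weight $t$ takes order $t^{-4}\log p$ observations. Mishra and Mitra (2026) study the identifiability of related ordinal models.

We remove the separation conditions and find a threshold that depends on the number of levels. Put
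$$\kappa=\frac{2r}{r-2},$$
so that $\kappa=6,\,4,\,10/3$ for $r=3,4,5$. With bounded in-degree and coefficients, the likelihood estimator has entrywise error $O\big((p^2\log n/n)^{1/4}\big)$ once $n/\log n\ge Cp^\kappa$ (Theorem 2). For in-degree at least two, worst-case base distributions and scores satisfying a moment condition, both the threshold and the rate are optimal up to factors $p^{o(1)}$ and $\log n$ (Theorem 3). The minimax error thus stays of constant order up to $n=p^{\kappa-\delta}$, and falls to $O(p^{-1/(r-2)})$ by $n=Cp^\kappa\log p$. The lower bound holds for pooled data, and hence for every distributed method.

A second contribution explains the exponent. We prove that two such networks have close coefficients whenever their squared Hellinger distance is below $cp^{1-\kappa}$. We also show that a path and its reversal can lie at distance of exactly this order (Theorem 1). The cause is an amplification effect of finite supports. Along a reversible path, an edge weight $\rho$ can grow by a multiple of $\rho^{r-1}$ within a bounded number of steps. The only evidence for the direction of the strong edges can therefore sit at very weak edges far away.

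Section 2 sets up the model, and Section 3 describes the three components of our construction. The main theorems appear in Section 4, followed by a discussion in Section 5. The supplementary material contains the proofs.

## 2 Ordinal generalized linear DAG models

Fix a set $A\subset\mathbb R$ of $r\ge3$ scores and a reference distribution $\nu$ with support $A$. We standardize the scores so that $\nu$ has mean zero and variance one. Node $j$ has a known base distribution $\nu_j$ on $A$, which we call *admissible* if $\nu_j\ge\nu/2$. The model is
$$P_\beta(x)=\prod_{j=1}^pf_j(x_j\mid\eta_j),\qquad f_j(a\mid\eta)=\nu_j(a)e^{a\eta-b_j(\eta)},\qquad \eta_j=\beta_{0j}+\sum_{i=1}^p\beta_{ij}x_i,\tag{1}$$
where $b_j(\eta)=\log\sum_a\nu_j(a)e^{a\eta}$. We write $b$ for the corresponding function of $\nu$. With equally spaced scores, each factor is an adjacent-category logit regression. By the *uniform three-level model* we mean the case where $A$ consists of three equally spaced scores and every $\nu_j$ equals the uniform distribution $\nu$.

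Fix $d\ge1$ and $M\ge1$. Let $\Omega$ be the set of $\beta$ with $\|\beta\|_\infty:=\max_{i,j}|\beta_{ij}|\le M$ whose graph is acyclic with in-degree at most $d$. Given an i.i.d. sample $x^{(1)},\dots,x^{(n)}$, we consider the estimator of Ye et al. (2022) restricted to $\Omega$:
$$\hat\beta\in\arg\min_{\xi\in\Omega}\Big\{-\frac1n\sum_{l=1}^n\log P_\xi(x^{(l)})+\lambda\sum_{i,j\ge1}|\xi_{ij}|\Big\}.\tag{2}$$
Our benchmark is the minimax risk
$$\mathfrak R(n,p)=\sup_{\nu_1,\dots,\nu_p}\ \inf_{\tilde\beta}\ \sup_{\beta\in\Omega}\ \mathbb E_\beta\frac{\|\tilde\beta-\beta\|_F}{\sqrt p}.$$
The outer supremum is over admissible base distributions, and the estimator $\tilde\beta$ may depend on them. The zero estimator shows that $\mathfrak R(n,p)=O(1)$.

Our strongest lower bound uses the following condition.

**(G)** The moments of $\nu$ of order at most $r-1$ equal those of $N(0,1)$. Equivalently, $b(t)=t^2/2+O(|t|^r)$.

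Condition (G) always holds when $r=3$. For equally spaced scores, it holds with the uniform distribution when $r=4$, and with weights $(1,2,6,2,1)/12$ when $r=5$. For every $r$, it holds for the $r$-point Gauss–Hermite rule.

Throughout, $c$, $C$ and implied constants are positive and depend only on $(\nu,d,M)$, unless a subscript shows otherwise. We write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance, and recall that $h^2\le\mathrm{KL}$.

## 3 Nearly reversible networks

We assemble networks from *modules*. A module is a set of nodes, some of which are assigned a linear predictor $\eta_j$. Its *kernel* is
$$L(x)=\sum_j\big[x_j\eta_j-b_j(\eta_j)\big],$$
summed over those nodes. Suppose that several modules form an acyclic graph and no node is assigned a predictor twice. Giving the remaining nodes the predictor zero, we obtain a GLDAG whose log-probability is $\sum_j\log\nu_j(x_j)$ plus the sum of the kernels. We write $F\doteq G+O(\zeta)$ if $F-G$ is uniformly within $O(\zeta)$ of a constant.

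### 3.1 Amplifiers

Consider a path on nodes $0,\dots,m$ with weights $\omega_0,\dots,\omega_{m-1}$. Its forward module has $\eta_j=a_j+\omega_{j-1}x_{j-1}$ for $j\ge1$. Its backward module has $\eta_j=a_j'+\omega_jx_{j+1}$ for $j<m$. Denote their kernels by $L^+$ and $L^-$.

If all base distributions equal $\nu$, all intercepts vanish and all weights equal $\rho$, then
$$L^+-L^-=b(\rho x_m)-b(\rho x_0).\tag{3}$$
This is the reversibility of a two-block Gibbs sampler, which also underlies the complementary priors of Hinton, Osindero and Teh (2006). The next result keeps the small right side of (3) while making the middle of the path strong.

**Proposition 1.** *There are constants $\rho_0,c,C$ with the following property. For every $0<\rho\le\rho_0$ and integer $q\ge1$, there is a path with $m\le C(\rho^{2-r}+q)$ edges, at least $q$ of which have weight at least $c$, such that*
$$L^+-L^-\doteq b(\rho x_m)-b(\rho x_0)+O(\rho^r).\tag{4}$$
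*Its weights and intercepts lie in $[-1,1]$, its base distributions are admissible, and $\nu_0=\nu_m=\nu$. If $\nu$ is uniform on three equally spaced scores, all base distributions can be taken equal to $\nu$.*

The proof moves the supports of consecutive nodes around small closed loops and steers with the net displacement. This is the commutator idea of nonlinear control (Chow, 1939).

### 3.2 Collectors

The second component spreads the discrepancy $b(\rho x_0)$ over many nodes.

**Proposition 2.** *Assume (G). Let $N\ge2$ be a power of two, let $0<N\varepsilon\le1/2$, and put $\rho^2=1-(1-\varepsilon)^N$. On the nodes of a complete binary tree with $N$ leaves, all with base distribution $\nu$, there are two acyclic modules with in-degree at most two and coefficients in $[-1,1]$. The inward module assigns no predictor to the leaves, the outward module assigns none to the root, and*
$$L^{\rm in}-L^{\rm out}\doteq b(\rho x_{\rm root})-\frac\varepsilon2\sum_{u\ \rm leaf}x_u^2+O(\rho^r).\tag{5}$$

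### 3.3 Links

Place a collector at each end of an amplifier. The discrepancies at the leaves then have known signs, so a test could add them up. They would cancel if the leaves of the two collectors were joined by directed paths, but these would close directed cycles. The third component imitates such a path without containing one.

**Proposition 3.** *Assume (G) and fix $k\ge1$. There is a finite set of nodes with base distribution $\nu$, including two terminals $u$ and $v$, that carries two random modules $+$ and $-$ for each $0<\varepsilon\le1$, such that:*

1. *Every realization is acyclic, has in-degree at most two and coefficients in $[0,1]$, and has no directed path between the terminals. Module $+$ assigns no predictor to $v$, and module $-$ assigns none to $u$.*
2. *Up to errors $O_k(\varepsilon^2+\varepsilon^{r/2})$, the two kernels are*
$$\sqrt\varepsilon\,S-\varepsilon T^+-\frac\varepsilon2x_v^2\qquad\text{and}\qquad\sqrt\varepsilon\,S-\varepsilon T^--\frac\varepsilon2x_u^2.$$
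*Here $S$ is a fixed quadratic form, and $T^\pm$ are random quadratic forms whose laws are finitely supported and free of $\varepsilon$.*
3. *The coefficient vectors of $T^+$ and $T^-$ have the same joint moments up to order $k$.*

## 4 Theoretical guarantees and lower bounds

### 4.1 Stability of the causal structure

**Theorem 1.** *Let $r\ge3$, with arbitrary scores and reference distribution.*

*(a) For any admissible base distributions and $\beta,\beta'\in\Omega$, if $h=h(P_\beta,P_{\beta'})$ satisfies $h^2\le c\,p^{-(r+2)/(r-2)}$, then*
$$\|\beta-\beta'\|_\infty^2\le C\sqrt p\,h.$$

*(b) For all large $p$, there are admissible base distributions and $\beta,\beta'\in\Omega$ whose graphs are the two directions of one path, with at least $cp$ edges of weight at least $c$, such that*
$$\mathrm{KL}(P_\beta\|P_{\beta'})\le C\,p^{-(r+2)/(r-2)}.$$
*Such a pair also exists in the uniform three-level model.*

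Taking $h=0$ in (a) shows that model (1) is identifiable. More generally, any $\beta'\in\Omega$ that omits or reverses an edge of weight $t$ loses at least $c\min\{t^4/p,\ p^{1-\kappa}\}$ in expected log-likelihood. By (b), this is the exact worst-case order for small fixed $t$. With three levels, reversing a constant fraction of strong edges can cost only $O(p^{-5})$. Pinsker's inequality then gives $\mathfrak R(n,p)\ge c$ for $n\le cp^{\kappa-1}$, already for $d=1$ and without (G).

To prove (a), we follow a topological sort of $\beta'$ and track the information $I_k$ that flows, under $\beta$, into the first $k$ nodes from the others. This quantity is a form of directed information (Raginsky, 2011). It controls the coefficients through the overdispersion of exponential family mixtures (Shaked, 1980; Park and Raskutti, 2018). A function on $r$ points can cancel $r$ Taylor coefficients of a divergence. This leads to the recursion $I_k\le I_{k-1}+Ce_k+CI_{k-1}^{r/2}$, where $e_k$ is a local lack of fit.

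### 4.2 Minimax rates

**Theorem 2.** *Let the base distributions be admissible, $0\le\lambda\le(\log n)/n$, and $n/\log n\ge Cp^\kappa$. For every $\beta\in\Omega$, with probability at least $1-1/n$, the estimator (2) satisfies*
$$\|\hat\beta-\beta\|_\infty\le C\Big(\frac{p^2\log n}{n}\Big)^{1/4}.$$
*The same bound holds for $\mathfrak R(n,p)$.*

**Theorem 3.** *Assume $d\ge2$ and (G), and fix $\delta>0$. The following hold for all large $p$.*

*(a) There are admissible base distributions, at least $cp$ pairs of nodes $(i,j)$, and two priors on $\Omega$ with these properties. Each pair is an edge $i\to j$ of weight at least $c$ under the first prior, and an edge $j\to i$ of the same weight under the second. The total variation distance between the two resulting laws of the sample tends to zero as $p\to\infty$, uniformly over $n\le p^{\kappa-\delta}$. In particular, $\mathfrak R(n,p)\ge c$ for such $n$.*

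*(b) If $n>p^{\kappa-\delta}$, then $\mathfrak R(n,p)\ge c_\delta\,(p^{2-\delta}/n)^{1/4}$.*

*Both lower bounds also hold within the uniform three-level model, where $\kappa=6$.*

Under these assumptions, no estimator is uniformly consistent when $p\ge n^{1/\kappa+\delta}$, whereas (2) is uniformly consistent when $p\le c(n/\log n)^{1/\kappa}$. Part (b) also shows that the pointwise $\sqrt n$ rate of Ye et al. (2022) is not uniform, even for large fixed $p$. The proof joins the three components of Section 3 and applies the method of moment-matched priors (Lepski, Nemirovski and Spokoiny, 1999).

## 5 Discussion

Ordinal GLDAGs are identifiable, but without a minimum edge weight the sample needed to use this fact can be very large. Under the assumptions of Theorem 3, the exponent splits as $\kappa=2+4/(r-2)$. The term $2$ comes from hiding the evidence at order $p$ nodes. The term $4/(r-2)$ comes from amplification, and it diverges at $r=2$, where even a single edge cannot be oriented.

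Several cases remain open. For $d=1$, or without (G), our results only place the exponent between $\kappa-1$ and $\kappa$. For $r\ge4$ our amplifier uses node-specific base distributions, and a particular common family may be easier. The binomial family with two trials is also not covered, because the leading gain in (S6) below vanishes for it. Finally, Theorem 2 concerns a global minimizer over $\Omega$ with a small penalty. It does not address larger penalties or the time needed to find that minimizer.

---

# Supplementary material

## S1 Proof of Proposition 1

### S1.1 General scores

**Balanced sequences.** For a finitely supported measure $\mu$, write $\hat\mu(t)=\int e^{ty}d\mu(y)$. Let $\mu_0,\dots,\mu_m$ be positive measures supported on translates $A+s_j$. We call the sequence *balanced*, with weights $\omega_j$, if for each $0<j<m$
$$\frac{\hat\mu_{j+1}(\omega_jy)}{\hat\mu_{j-1}(\omega_{j-1}y)}\quad\text{is constant on }y\in A+s_j.\tag{S1}$$
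This condition is unaffected by normalizing the measures.

After normalizing, put $\nu_j(a)=\mu_j(a+s_j)$ and $y_j=x_j+s_j$. Use the forward predictors $\omega_{j-1}y_{j-1}$ and the backward predictors $\omega_jy_{j+1}$. Since $x_j\eta-b_j(\eta)=y_j\eta-\log\hat\mu_j(\eta)$, the products $y_jy_{j+1}$ cancel in $L^+-L^-$, and (S1) gives
$$L^+-L^-=\log\hat\mu_{m-1}(\omega_{m-1}y_m)-\log\hat\mu_1(\omega_0y_0)+\text{constant}.$$
So (4) holds for any balanced sequence that begins and ends with two copies of $\nu$ joined by weight $\rho$.

**Coordinates.** Let $m_k$ be the $k$th moment of $\nu$, and put
$$W(y)=\prod_{a\in A}(y-a),\qquad D_s(y)=W(y-s)-W(y).$$
Let $\mathcal P$ be the space of polynomials of degree less than $r$, and write $\nu(F)=\int F\,d\nu$. For $u=\sum_{k<r}u_ky^k\in\mathcal P$, let $\mu[s,u]$ be the signed measure on $A+s$ with moments
$$m_k+k!\,\rho^{r-k}u_k,\qquad0\le k<r.$$
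Its masses solve a Vandermonde system. They are polynomial in $(\rho,s,u)$, affine in $u$, and equal to those of $\nu$ when $\rho=s=0$. Fix $s_*\in(0,1]$ such that they are at least $\frac34\nu$ when $\rho=0$ and $|s|\le s_*$. For such $s$, bounded $u$ and small $\rho$, the normalized measure gives an admissible base distribution.

The polynomial $W(y-s)$ vanishes on $A+s$. Hence at $\rho=0$ the $r$th moment of $\mu[s,u]$ equals $\int[y^r-W(y-s)]\,d\nu=m_r-\nu(D_s)$. Expanding the exponential gives
$$\widehat{\mu[s,u]}(\rho y)=\hat\nu(\rho y)+\rho^r\Big[u(y)-\frac{\nu(D_s)}{r!}y^r+\rho E(\rho,s,u,y)\Big],\tag{S2}$$
where $E$ is analytic in all its arguments and affine in $u$.

**Moves.** Keep the weight equal to $\rho$. A balanced sequence can always be extended by repeating its second-to-last measure, which swaps the order of the last two. We may therefore regard the last two measures as a pair $\mu[s,u],\mu[t,v]$, either of which can be replaced by adding at most two nodes.

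To replace $\mu[s,u]$ by $\mu[s',u']$, we require their transforms to agree at $\rho y$ for all $y\in A+t$. After division by $\rho^r$, equation (S2) turns this into an $r\times r$ linear system for $u'$. At $\rho=0$ the system is polynomial interpolation, with the unique solution
$$u'=u+\frac{\nu(D_{s'}-D_s)}{r!}\big[y^r-W(y-t)\big].\tag{S3}$$
So $u'$ is an analytic function of $(\rho,s,s',t,u)$ near $\rho=0$.

**Loops.** Move the two shifts around the rectangle
$$(0,0)\to(s,0)\to(s,t)\to(0,t)\to(0,0).$$
By (S3), at $\rho=0$ this changes $(u,v)$ by
$$\Gamma(s,t)=\frac1{r!}\big(\nu(D_s)D_t,\ -\nu(D_t)D_s\big).$$
The reversed loop changes it by $-\Gamma(s,t)$. We view $\Gamma$ in the space $V=(\mathcal P/\text{constants})^2$, which has dimension $2r-2$.

The polynomials $D_s$ with $|s|<s_*$ span $\mathcal P$, because their derivatives in $s$ at zero are $\pm W',\dots,\pm W^{(r)}$. By bilinearity, the span of the $\Gamma(s,t)$ contains $(\nu(F)G,-\nu(G)F)$ for all $F,G\in\mathcal P$. Taking $F=1$, and then $G=1$, shows that this span is all of $V$. Since $\Gamma(0,t)=0$, the derivatives $\partial_s\Gamma$ also span $V$. Choose $(s_i,t_i)\in(-s_*,s_*)^2$ for $i\le2r-2$ such that the vectors $\partial_s\Gamma(s_i,t_i)$ form a basis.

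Start from the pair $\nu,\nu$. For each $i$, run the loop $(s_i+z_i,t_i)$ and then the reversed loop $(s_i,t_i)$. Normalize the two final measures, which are supported on $A$. Normalization replaces $u_k$ by
$$\frac{u_k-m_k\rho^ku_0/k!}{1+\rho^ru_0}.$$
This map is analytic, always sets the constant term to zero, and does nothing else at $\rho=0$. The final pair is thus described by a point $\Phi(\rho,z)\in V$, analytic near the origin, with
$$\Phi(0,z)=\sum_i\big[\Gamma(s_i+z_i,t_i)-\Gamma(s_i,t_i)\big].$$
In particular, $\Phi(0,0)=0$ and $\partial_z\Phi(0,0)$ is invertible.

**One stage of amplification.** Put $\rho'=\rho+\tau\rho^{r-1}$. Because $m_1=0$, $m_2=1$ and $r\ge3$,
$$\hat\nu(\rho'y)=\hat\nu(\rho y)+\rho^r\big[\tau y^2+\rho E_1(\rho,\tau,y)\big]$$
with $E_1$ analytic. By (S2), there is a measure $\mu^*$ on $A$ with $\hat\mu^*(\rho y)=\hat\nu(\rho'y)$ for all $y\in A$. Its normalized coordinate $u^*(\rho,\tau)$ is analytic, with $u^*(0,\tau)=\tau y^2$.

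By the implicit function theorem, the equation $\Phi(\rho,z)=(u^*(\rho,\tau),0)$ has a small solution $z$ for all $(\rho,\tau)$ in a neighborhood of the origin. Fix a small $\tau>0$, and then a small $\rho_0$. All intermediate coordinates are bounded and all shifts lie in $[-s_*,s_*]$. Hence all the measures used are admissible when $0<\rho\le\rho_0$.

After a swap if necessary, the sequence ends with $\mu^*,\nu$. Appending $\nu$ with weight $\rho'$ keeps it balanced. In a bounded number of nodes, we have passed from the pair $\nu,\nu$ with weight $\rho$ to the same pair with weight $\rho'$.

**Conclusion.** Each stage satisfies
$$(\rho')^{2-r}\le\frac{\rho^{2-r}}{1+\tau\rho^{r-2}}\le\rho^{2-r}-\frac\tau2.$$
After $O(\rho^{2-r})$ stages, the weight therefore lies in $[\rho_0,2\rho_0]$. Append $q$ copies of $\nu$ with this weight, and then reflect the whole sequence about its last node. The result is balanced and has the required ends. For $\rho_0\le1/2$, all weights and intercepts lie in $[-1,1]$.

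### S1.2 The uniform three-level model

Here $A=\{0,\pm\alpha\}$ with $\alpha^2=3/2$, and $b(t)=\log[(1+2\cosh\alpha t)/3]$. For $x\in A$ we can write
$$b(a+\omega x)=b(a)+B_1(a,\omega)x+B_2(a,\omega)x^2,$$
where, for $|a|\le1$ and small $\omega>0$,
$$\begin{aligned}B_1(a,\omega)&=\frac{b(a+\alpha\omega)-b(a-\alpha\omega)}{2\alpha}=\omega b'(a)+O(\omega^3),\\ B_2(a,\omega)&=\frac{b(a+\alpha\omega)+b(a-\alpha\omega)-2b(a)}{2\alpha^2}=\tfrac12\omega^2b''(a)\big(1+O(\omega^2)\big).\end{aligned}$$
Since $b$ is even, we also have $|B_1(a,\omega)|\le C\omega|a|$.

The terms of $L^+-L^-$ that involve an interior variable $x_j$ are constant if
$$B_2(a_{j+1},\omega_j)=B_2(a'_{j-1},\omega_{j-1}),\tag{S4}$$
$$a_j'=a_j+B_1(a'_{j-1},\omega_{j-1})-B_1(a_{j+1},\omega_j).\tag{S5}$$
The function $B_2(a,\cdot)$ increases from $0$ to $\infty$. Given $\omega_0$, $a_0'$ and the forward intercepts, these equations therefore determine $\omega_j$ and $a_j'$ recursively.

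Consider a block that starts with a small weight $\omega_0=\omega$ and $|a_0'|\le\omega^2$. Let its intercepts be $(a_1,\dots,a_7)=(0,s,t,0,0,0,0)$, where $\{s,t\}=\{1/4,1/2\}$. For $1\le j\le6$ we have $\omega_j\asymp\omega$ and $a_j'=a_j+O(\omega)$. Using $b''(a)=1+O(a^2)$, equations (S4) and (S5) give
$$\omega_2=\frac{\omega(1+O(\omega^2))}{\sqrt{b''(s)b''(t)}},\qquad a_2'=s-\omega_2b'(t)+O(\omega^2),\qquad a_3'=t+\omega_2b'(s)+O(\omega^2).$$
They also give $a_4'=O(\omega)$, $a_5'=O(\omega^2)$ and $a_6'=O(\omega^3)$. Multiplying (S4) over $j=1,\dots,6$ yields
$$\frac{\omega_6^2}{\omega^2}=\frac{b''(a_2')b''(a_3')}{b''(s)b''(t)}+O(\omega^2)=1+\omega_2b'(s)b'(t)\big[\Lambda(t)-\Lambda(s)\big]+O(\omega^2),\tag{S6}$$
where
$$\Lambda(t)=\frac{b'''(t)}{b'(t)b''(t)}=-1-\frac3{2(2+\cosh\alpha t)}.$$
The function $\Lambda$ is strictly increasing on $t>0$. Thus $\omega_6=\omega\pm\tau\omega^2+O(\omega^3)$ for a constant $\tau>0$, with the sign of $t-s$. Since $a_7=0$ and $|a_6'|\le\omega_6^2$, a new block can start at node $6$.

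Begin with $\omega_0=\rho$ and $a_0'=0$. Use increasing blocks until the weight exceeds $2\rho_0$. Run $q$ further blocks, each chosen to move the weight toward $2\rho_0$. Then use decreasing blocks until the weight is first at most $\rho$. For small $\rho_0$, this takes $O(\rho^{-1}+q)$ nodes.

The path ends with $a_m=0$, $\omega_{m-1}=\rho+O(\rho^2)$ and $a'_{m-1}=O(\rho^2)$. Up to a constant,
$$L^+-L^-=b(a'_{m-1}+\omega_{m-1}x_m)-b(\rho x_0)=b(\rho x_m)-b(\rho x_0)+O(\rho^3).\qquad\blacksquare$$

## S2 Proof of Proposition 2

Put $w_i=1-(1-\varepsilon)^{2^i}$, so that $w_{i+1}=2w_i-w_i^2$ and $w_i\le2^i\varepsilon\le1/2$. Let $x$ be the variable at a tree node of height $i+1$, and let $y,z$ be the two variables below it. Write $w=w_i$, $J=\sqrt{w/(1-w)}$ and $K=\sqrt w$. Define
$$\text{inward: }\ \eta_x=Jy+Kz;\qquad\text{outward: }\ \eta_y=(1-w)Jx,\quad\eta_z=Kx-JKy.$$

First replace $b(t)$ by $t^2/2$. The inward and outward contributions are then, respectively,
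$$Jxy+Kxz-JKyz-\tfrac12J^2y^2-\tfrac12wz^2,$$
$$Jxy+Kxz-JKyz-\tfrac12wJ^2y^2-\tfrac12(2w-w^2)x^2.$$
Their difference is $\frac12w_{i+1}x^2-\frac12w_i(y^2+z^2)$. Summed over the tree, it telescopes to $\frac12\rho^2x_{\rm root}^2-\frac\varepsilon2\sum_ux_u^2$.

By (G), restoring $b$ costs at most
$$C\sum_iN2^{-i}(2^i\varepsilon)^{r/2}\le C(N\varepsilon)^{r/2}.$$
This is $O(\rho^r)$, since $N\varepsilon/2\le\rho^2\le N\varepsilon$. Also $\frac12\rho^2x_{\rm root}^2=b(\rho x_{\rm root})+O(\rho^r)$, which proves (5). $\blacksquare$

## S3 Proof of Proposition 3

**The graph.** Let $\mathcal T$ be a tree whose root has one child, followed by $g$ generations of ternary branching. The integer $g$ is chosen below. Call the nodes with three children *junctions*. Take two copies of $\mathcal T$ with roots $u$ and $v$, and put a midpoint on each of their edges. Join corresponding leaves by *strands*, which are paths with $\ell=4k+2$ edges.

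An oriented edge has sign $+$ if it points along the route from $v$ down its tree, across a strand, and up to $u$. Otherwise it has sign $-$.

A *labelling* assigns signs to the edges of $\mathcal T$ so that, at each junction, exactly two of the three lower edges have the sign of the upper edge. We use the same labelling in both copies and give both halves of an edge its sign. Every junction then has two incoming and two outgoing edges. Call a leaf *live* if all edges between it and the root have the same sign. Each labelling has exactly $H=2^g$ live leaves.

**The module of an orientation.** Given a labelling and signs on the strands, give every edge the coefficient $\gamma=\sqrt\varepsilon$ and set all intercepts to zero. At each junction, let $y_1,y_2$ be the variables at its two parent midpoints, and let $z_1,z_2$ be their respective parents. Add two edges by setting
$$\eta_{y_1}=\gamma z_1+\gamma^3z_2,\qquad\eta_{y_2}=\gamma z_2+\gamma^2y_1.$$
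Each midpoint has only one child in the original orientation, so these definitions do not conflict. All in-degrees are at most two.

Replace $b(t)$ by $t^2/2$, at a cost of $O_k(\varepsilon^{r/2})$. The term $-\gamma^2y_1y_2$ produced by the junction is cancelled by the edge $y_1\to y_2$. That edge produces $-\gamma^3y_1z_2$, which is cancelled by the edge $z_2\to y_1$. The remaining new terms are $O(\gamma^4)$.

This gives the kernels in part 2, according to the sign of the root edge. The form $S$ is the sum of $x_ix_j$ over the original edges, and
$$T=\frac12\sum_{i\ne u,v}\operatorname{outdeg}(i)\,x_i^2+\sum_{i\to j\leftarrow i',\ \deg j=2}x_ix_{i'}.$$
Degrees refer to the graph before edges were added. Given the labelling, the coefficients of $T$ are polynomials of degree at most two in the strand signs.

**Two auxiliary laws.** Let $\mathcal O\subset\{\pm1\}^\ell$ be the set of vectors with an odd number of minus signs. Since $\ell$ is even, $\mathcal O$ contains no constant vector.

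For $\sigma=\pm1$, draw a uniform labelling with root sign $\sigma$, and then a uniform live leaf. Give all edges of its strand the sign $\sigma$. Draw the other strands independently and uniformly from $\mathcal O$. The chosen leaf determines a directed path between the terminals.

Reversing that path produces a valid labelling with root sign $-\sigma$, in which the same leaf is live. This is a bijection between the two uniform sample spaces. It preserves all nonterminal out-degrees and all colliders at nodes of degree two. Hence $T$ has the same distribution under the two auxiliary laws.

**Removing the directed path.** Fix the labelling and $\sigma$. We replace the law of the $H$ live strands by a law on $\mathcal O^H$ with the same moments up to degree $2k$.

For a set $R$ of strand edges, let $\chi_R$ be the product of their signs. Under the uniform law on $\mathcal O^H$, the functions $\chi_R$ with $|R|\le2k$ are orthonormal, because $4k<\ell$. Let $\Pi$ be the orthogonal projection onto their span.

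On one strand, put $F=\sum_{|R|\le2k}\sigma^{|R|}\chi_R$. Then $\mathbb E[F\chi_R]=\sigma^{|R|}$ for $|R|\le2k$. The average $\bar F$ of $F$ over the $H$ strands is therefore a signed density with the required moments.

To make it nonnegative, let $G=(\frac12-\bar F)_+$. The function $F$ has mean one and is bounded in terms of $k$, so Hoeffding's inequality gives $\mathbb EG\le C_ke^{-c_kH}$. Consequently
$$\|\Pi G\|_\infty\le(H\ell+1)^{2k}\,\mathbb EG\le\tfrac12$$
once $g$ is large enough in terms of $k$. Then $\bar F+G-\Pi G$ is nonnegative and has the same projection as $\bar F$. It is thus a probability density with the required moments.

Draw the live strands from this density, and draw the labelling and the other strands as before. The moments of $T$ up to order $k$ are unchanged, which proves part 3.

No strand is now a directed path. Every cycle of the underlying graph traverses a whole strand, so the orientation is acyclic. In a topological sort, move each pair $y_1,y_2$ to the two positions just before its junction. The resulting sort also accommodates the added edges. These edges stay within one copy of the tree, so any path between the terminals still traverses a whole strand and cannot be directed. This proves part 1. $\blacksquare$

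## S4 Proof of Theorem 1

### S4.1 Part (a)

Write $P=P_\beta$ and $Q=P_{\beta'}$, with predictors $\eta_k$ and $\eta_k'$. Label the nodes so that $1,\dots,p$ is a topological sort for $\beta'$. Put $\Delta_k=\max_{i\ge0}|\beta_{ik}-\beta'_{ik}|$. The difference $\eta_k-\eta_k'$ is affine in at most $2d$ variables, so $\|\eta_k-\eta_k'\|_\infty\asymp\Delta_k$. All predictors below lie in a fixed compact interval, on which $f_k(a\mid\eta)\ge c$.

For any two distributions at Hellinger distance $h$ and any function $F$, the Cauchy–Schwarz and triangle inequalities give
$$|\mathbb E_PF-\mathbb E_QF|\le h\Big(\sqrt{\mathbb E_PF^2}+\sqrt{\mathbb E_QF^2}\Big)\le2h\sqrt{\mathbb E_QF^2}+h^2\|F\|_\infty.\tag{S7}$$

**Two test functions.** Fix $k$, and let $\mathbb E_\eta$ denote expectation over $X\sim f_k(\cdot\mid\eta)$. There are bounded functions $\psi(a,\theta)$ and $\phi(a,\theta)$, with $\psi$ Lipschitz in $\theta$, such that
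$$\mathbb E_\theta\psi(X,\theta)=0,\qquad\mathbb E_\eta\psi(X,\theta)\ge c(\eta-\theta)^2,\tag{S8}$$
$$|\mathbb E_\eta G(X,\eta,\theta)|\le C|\eta-\theta|^r,\quad\text{where }G(a,\eta,\theta)=\log\frac{f_k(a\mid\eta)}{f_k(a\mid\theta)}-\phi(a,\theta).\tag{S9}$$
To construct them, use the identity
$$\mathbb E_{\theta+t}F(X)=e^{b_k(\theta)-b_k(\theta+t)}\sum_af_k(a\mid\theta)F(a)e^{ta}.$$

For (S8), let $f_k(a\mid\theta)\psi(a,\theta)$ be the coefficients of the second divided difference at three fixed scores. The sum then equals $t^2e^{t\xi}/2$ for some $\xi$ between those scores.

For (S9), choose the $r$ numbers $f_k(a\mid\theta)\phi(a,\theta)$ so that the sum agrees to order $r-1$ at $t=0$ with
$$e^{b_k(\theta+t)-b_k(\theta)}\,\mathrm{KL}\big(f_k(\cdot\mid\theta+t)\,\|\,f_k(\cdot\mid\theta)\big).$$
This is a Vandermonde system, and Taylor's theorem gives (S9). By compactness, the constants are uniform in $\theta$ and $\nu_k$.

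**Local lack of fit.** Define
$$e_k=\mathbb E_P\sum_a\big|P(X_k=a\mid X_{<k})-f_k(a\mid\eta_k')\big|.$$
For any function $F$,
$$\Big|\mathbb E_P\Big[F(X_k,X_{<k})-\sum_af_k(a\mid\eta_k')F(a,X_{<k})\Big]\Big|\le e_k\|F\|_\infty.\tag{S10}$$
For a suitable sign function $F_k$, the expectation equals $e_k$. Let $Z$ be the sum over $k$ of the corresponding brackets. Under $Q$ these brackets are martingale differences, so $\mathbb E_QZ=0$ and $\mathbb E_QZ^2\le p$. Also $|Z|\le2p$. Our hypothesis gives $h\sqrt p\le1$, and (S7) yields
$$\sum_ke_k=\mathbb E_PZ\le2h\sqrt p+2ph^2\le4h\sqrt p.\tag{S11}$$

**Information across a cut.** For $0\le k\le p$, define
$$P_k(x)=P(x_1,\dots,x_k)\prod_{j>k}f_j(x_j\mid\eta_j),\qquad I_k=\mathrm{KL}(P\|P_k).$$
To sample from $P_k$, draw the first $k$ variables from their marginal under $P$, and then draw the rest along a topological sort for $\beta$. In this way $P_k$ is a distribution, and $I_0=0$. By the chain rule, every configuration of at most $2d$ variables has probability at least $c$ under $P$, and likewise under $P_k$.

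Under $P_{k-1}$, the variables drawn before $X_k$ determine both $\eta_k$ and $\eta_k'$. Given them, $X_k$ has law $f_k(\cdot\mid\eta_k)$. Let
$$F=\psi(X_k,\eta_k')-\psi(X_k,\eta_k),$$
so that $|F|\le C\Delta_k$. The second term has mean zero under both $P$ and $P_{k-1}$. By (S8), $\mathbb E_{P_{k-1}}F\ge c\Delta_k^2$. By (S8) and (S10), $\mathbb E_PF\le Ce_k$.

Apply the first inequality of (S7) to $P$ and $P_{k-1}$, using $h(P,P_{k-1})^2\le I_{k-1}$. It gives $c\Delta_k^2\le Ce_k+C\Delta_k\sqrt{I_{k-1}}$, and therefore
$$\Delta_k^2\le C(e_k+I_{k-1}).\tag{S12}$$

**The recursion.** By the definition of $I_k$ and the nonnegativity of KL,
$$I_k-I_{k-1}=\mathbb E_P\log\frac{f_k(X_k\mid\eta_k)}{P(X_k\mid X_{<k})}\le\mathbb E_P\log\frac{f_k(X_k\mid\eta_k)}{f_k(X_k\mid\eta_k')}.$$
Put $\theta=\beta_{0k}+\sum_{1\le i<k}\beta_{ik}X_i$. It is a function of $X_{<k}$, and also a function of the parents of $k$ under $\beta$. Since $\beta'_{ik}=0$ for $i>k$, both $|\eta_k-\theta|$ and $|\eta_k'-\theta|$ are at most $C\Delta_k$.

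The last logarithm above equals $G(X_k,\eta_k,\theta)-G(X_k,\eta_k',\theta)$. Conditioning on the parents under $\beta$ and using (S9), the first term has mean $O(\Delta_k^r)$. By (S9) and (S10), the second has mean $O(\Delta_k^r+e_k)$. Together with (S12) and $e_k\le2$, this gives
$$I_k\le I_{k-1}+C_1e_k+C_1I_{k-1}^{r/2}.$$

Let $s=4C_1h\sqrt p$. If $C_1p(2s)^{r/2}\le s$, then (S11) and induction give $I_k\le2s$ for all $k$. This condition holds when $s\le cp^{-2/(r-2)}$, which follows from our hypothesis on $h$. Finally, (S11) and (S12) give $\Delta_k^2\le Ch\sqrt p$. $\blacksquare$

### S4.2 Part (b)

Take the path of Proposition 1 with $\rho=C_2p^{-1/(r-2)}$ and $q=\lfloor c_2p\rfloor$. Extend it at each end by $m_0=\lceil\rho^{2-r}\rceil$ edges, with base distribution $\nu$ and zero intercepts. Going outward, their weights are $\rho\sqrt{i/m_0}$ for $i=m_0,\dots,1$. For large $C_2$ and small $c_2$, the path has at most $p$ nodes. Leave the remaining nodes isolated.

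Let $P$ and $Q$ be the forward and backward distributions. At each added node, $\log(P/Q)$ has a term $b(\omega x_j)-b(\omega'x_j)$, where $\omega,\omega'$ are the adjacent weights and a missing weight counts as zero. Since $b'(t)=O(|t|)$, this term is $O(\rho^2/m_0)=O(\rho^r)$. At nodes $0$ and $m$, the extensions cancel the main terms of (4).

Hence $Q\propto Pe^{-Z}$, where $Z$ is a sum of $2m_0$ functions of distinct single variables and one remainder, each of size $O(\rho^r)$. Under $P$ the path is a Markov chain with transition probabilities at least $c$, so covariances decay geometrically. It follows that
$$\operatorname{Var}_PZ\le Cm_0\rho^{2r}\le C\rho^{r+2}.$$
Since $|Z|\le C$, we conclude that
$$\mathrm{KL}(P\|Q)=\log\mathbb E_Pe^{-(Z-\mathbb E_PZ)}\le C\operatorname{Var}_PZ\le Cp^{-(r+2)/(r-2)}.\qquad\blacksquare$$

## S5 Proof of Theorem 2

We use a standard likelihood ratio argument; see Wong and Shen (1995). Round each entry of a parameter toward zero to a multiple of $1/n$. This maps $\Omega$ into a subset $\Omega'$ with at most $n^{Cp}$ elements, since $p\le n$. It changes each log-probability by at most $Cp/n$.

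The penalty at $\beta$ is at most $\lambda dMp$. Therefore the rounded estimator $\bar\beta$ satisfies
$$\sum_l\log\frac{P_{\bar\beta}(x^{(l)})}{P_\beta(x^{(l)})}\ge-Cp\log n.$$
For fixed $\xi\in\Omega'$, Markov's inequality applied to the square root of the likelihood ratio gives
$$\Pr\Big(\sum_l\log\frac{P_\xi(x^{(l)})}{P_\beta(x^{(l)})}\ge-t\Big)\le\exp\Big(\frac{t-n\,h(P_\xi,P_\beta)^2}2\Big).$$
By a union bound, $h(P_{\bar\beta},P_\beta)^2\le Cp(\log n)/n$ with probability at least $1-1/n$.

When $n/\log n$ is a large enough multiple of $p^\kappa$, Theorem 1(a) applies and gives $\|\bar\beta-\beta\|_\infty^2\le Cp\sqrt{(\log n)/n}$. Since $\|\hat\beta-\bar\beta\|_\infty\le1/n$, the first claim follows. The bound on $\mathfrak R$ follows because $\hat\beta-\beta$ has at most $(2d+1)p$ nonzero entries, each of size at most $2M$. $\blacksquare$

## S6 Proof of Theorem 3

**Parameters.** Choose $k$ with $(k+1)\delta>2$. Let $N$ be the largest power of two such that two collectors with $N$ leaves, together with $N$ links, use at most $p/2$ nodes. Then $c_\delta p\le N\le p$. In both parts, $\rho$ and $\varepsilon$ are related by $\rho^2=1-(1-\varepsilon)^N$.

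For (a), take the path of Proposition 1 with $\rho=C_2p^{-1/(r-2)}$ and $q=\lfloor c_2p\rfloor$. Choose the constants so that it has at most $p/2$ nodes. Then $\varepsilon\asymp_\delta p^{-\kappa/2}$.

For (b), take $\varepsilon=(np^\delta)^{-1/2}\le p^{-\kappa/2}$, and use the constant path of (3) with $\lfloor p/4\rfloor$ edges. Then $\rho\asymp_\delta(p^{2-\delta}/n)^{1/4}$.

In both cases, for large $p$,
$$N\varepsilon\le\tfrac12,\qquad\rho^r\le(N\varepsilon)^{r/2}\le C_\delta\,\varepsilon,\qquad\sqrt n\,\varepsilon\le C_\delta\,p^{-\delta/2}.\tag{S13}$$

**The two priors.** Attach a collector with leaves $u_1,\dots,u_N$ by identifying its root with node $0$ of the path. Attach another, with leaves $v_1,\dots,v_N$, at node $m$. Join $u_i$ and $v_i$ by a link, and leave unused nodes isolated. The modules are chosen as follows, with the links drawn independently.

| Prior | Collector at $0$ | Path | Collector at $m$ | Links |
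|---|---|---|---|---|
| $+$ | inward | forward | outward | $+$ |
| $-$ | outward | backward | inward | $-$ |

No node is assigned a predictor twice. The path and the collectors form an acyclic graph. Each link is acyclic and has no directed path between its terminals. So every realization lies in $\Omega$, and all realizations have the same base distributions.

By (4) and (5), the total kernel of the path and collectors under $+$, minus that under $-$, is
$$\frac\varepsilon2\sum_i\big(x_{v_i}^2-x_{u_i}^2\big)+O(\rho^r)$$
up to a constant. The terminal terms in Proposition 3 cancel this sum exactly. By (S13), all remaining errors total
$$O_\delta\big(\rho^r+N\varepsilon^2+N\varepsilon^{r/2}\big)=O_\delta(\varepsilon).$$
There is therefore one function $U$, common to both priors, such that every realization satisfies
$$\log P_\beta\doteq U-\varepsilon\sum_{i=1}^NT_i+O_\delta(\varepsilon).$$
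The $T_i$ are independent copies of $T^+$ under the first prior and of $T^-$ under the second, each acting on its own link.

Let $Q_T\propto\exp(U-\varepsilon\sum_iT_i)$. Then $h(P_\beta,Q_T)\le C_\delta\varepsilon$, so the $n$-fold products differ by at most $C_\delta\sqrt n\,\varepsilon$ in total variation.

**Changing one link.** Condition on all the $T_i$ but one, which we call $T$. Absorb the others, together with $U$, into a distribution $Q^*$. Let $K_0$, depending on $k$, bound $|T|$. For complex $z$ with $|z|\le1/(K_0\sqrt n)$, define
$$Q_{T,z}=\frac{Q^*e^{-zT}}{\mathbb E_{Q^*}e^{-zT}}.$$
Taking real parts gives
$$\big|\mathbb E_{Q^*}e^{-zT}\big|\ge\cos(K_0|z|)\,\mathbb E_{Q^*}|e^{-zT}|\ge\Big(1-\frac1{2n}\Big)\mathbb E_{Q^*}|e^{-zT}|.$$
So the complex measure $Q_{T,z}^{\otimes n}$ has total absolute mass at most $(1-\frac1{2n})^{-n}\le2$.

For any event $\mathcal E$, the function
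$$\Psi(z)=\mathbb E\,Q_{T^+,z}^{\otimes n}(\mathcal E)-\mathbb E\,Q_{T^-,z}^{\otimes n}(\mathcal E)$$
is thus analytic and bounded by $4$ on this disc. The coefficient of $z^j$ in $Q_{T,z}^{\otimes n}(\mathcal E)$ is a polynomial of degree $j$ in the coefficients of $T$. By Proposition 3, the Taylor coefficients of $\Psi$ vanish through degree $k$. The Schwarz lemma gives
$$|\Psi(\varepsilon)|\le4(K_0\sqrt n\,\varepsilon)^{k+1}.$$

**Conclusion.** Change the $N$ links one at a time. By (S13), the total variation distance between the laws of the sample under the two priors is at most
$$C_\delta\sqrt n\,\varepsilon+4N(K_0\sqrt n\,\varepsilon)^{k+1}\le C_\delta\big(p^{-\delta/2}+p^{1-(k+1)\delta/2}\big)\longrightarrow0.$$

Every edge of the path has opposite directions under the two priors. Their supports are therefore separated in Frobenius norm by $D=c\sqrt p$ in (a), and by $D=c\sqrt p\,\rho$ in (b). Any estimator defines a test by choosing the nearer support. The two error probabilities of this test sum to at least $1-o(1)$, and each error entails a Frobenius loss of at least $D/2$. Hence
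$$\mathfrak R(n,p)\ge(1-o(1))\frac{D}{4\sqrt p},$$
which proves (a) and (b).

Only the amplifier can use base distributions other than $\nu$. The statement about the uniform three-level model therefore follows from the last sentence of Proposition 1. $\blacksquare$
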